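\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbf{t}}
\newcommand{\F}{\mathbf{f}}
\newcommand{\U}{\mathbf{u}}
\newcommand{\V}{\mathbf{3}}
\newcommand{\nt}{\mathord{\sim}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\id}{\mathrm{id}}

\title{An Axiomatic Characterization of the Well-Founded Semantics of Definitional and Function-Free Higher-Order Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charalambidis, Rondogiannis and Symeonidou obtained a well-founded semantics for higher-order logic programs by applying approximation fixpoint theory to Fitting-monotonic functions. We characterize it by postulates that mention neither the information ordering nor minimality. We consider every semantics that interprets types as sets of functions over three truth values, evaluates connectives and quantifiers by Kleene's rules, and accepts arbitrary first-order relations as input. We require that predicates equal their definitions, that programs can be evaluated module by module, and that, under a positivity condition, a definition can be replaced by an instance of a generic higher-order predicate. Over a finite universe with at least two elements, these postulates force the Fitting-monotonic type hierarchy and leave exactly three semantics: the well-founded one, its dual, and the Kripke-Kleene one. The program $\mathsf p\leftarrow\mathsf p$ tells them apart. Over an infinite universe, the same trichotomy holds for the answers of programs and queries of any order that have first-order inputs and no predicate quantifiers. It holds for all programs if the language has sufficiently large auxiliary sorts. We also derive an axiomatization of the well-founded fixpoint of consistent approximation fixpoint theory.
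\end{abstract}

\section{Introduction}
Can the meaning of negation in higher-order logic programs be deduced from general principles, or does it have to be chosen? For programs without negation there is little to choose. Wadge~\cite{Wadge} and Bezem~\cite{Bezem} gave them \emph{extensional} semantics, in which a predicate is identified with the relation it denotes. The two approaches agree on \emph{definitional} programs, those that do not quantify over predicates in clause bodies~\cite{CRS17}.

Negation changes the picture. Applying the classical well-founded semantics~\cite{GRS} to the ground instantiation of a program destroys extensionality~\cite{RS17}. One can restore it by using infinitely many truth values~\cite{CER}. Charalambidis, Rondogiannis and Symeonidou~\cite{CRS18} restored it with three values, by means of two design decisions: predicates denote Fitting-monotonic functions, and recursion is resolved by consistent approximation fixpoint theory~\cite{DMT}. They proved that the resulting model $\mathcal M_\sP$ is minimal and that it is the usual one for propositional programs. They also pointed out that independent routes to the same model would strengthen its claim to be \emph{the} higher-order well-founded model. Later proposals have changed the treatment of arguments~\cite{Stable} and of quantifiers~\cite{Pollaci}.

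All of these are existence results. They do not say whether different design decisions could lead to another three-valued extensional semantics with equally good credentials. In this paper we prove the corresponding uniqueness result. We let the domains be arbitrary sets of functions, provided that they contain all first-order relations and that expressions can be evaluated in them by Kleene's rules. We then impose three postulates, called \emph{Support}, \emph{Modularity} and \emph{Abstraction}. Our contributions are the following:
\begin{itemize}
\item Support alone makes every predicate Fitting-monotonic. Over a finite universe with at least two elements, it forces the domains to be exactly those of~\cite{CRS18}.
\item Over such a universe, exactly three semantics satisfy the postulates: that of~\cite{CRS18}, its dual, and the Kripke-Kleene semantics. The first is the only one in which $\mathsf p\leftarrow\mathsf p$ makes $\mathsf p$ false.
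\item Over an infinite universe, every semantics that satisfies the postulates gives the same answers as one of these three on definitional programs and queries, of any order, with first-order inputs. With sufficiently large auxiliary sorts, both restrictions disappear. Programs that quantify over predicates on a single infinite sort remain an open case.
\item On the approximation spaces of consistent approximation fixpoint theory, five algebraic laws admit exactly three fixpoint constructions. One of them is the well-founded fixpoint.
\end{itemize}

Section~\ref{s:overview} describes the ideas informally. Sections~\ref{s:language} and~\ref{s:postulates} introduce the class of semantics and the postulates, and Section~\ref{s:three} constructs the three solutions. Section~\ref{s:monotone} derives Fitting-monotonicity, and Section~\ref{s:main} presents the characterization. Section~\ref{s:related} discusses earlier work and open questions. The longer proofs are in the appendices.

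\section{An Intuitive Overview of the Characterization}\label{s:overview}
Support says that a predicate has the same value as its definition. Modularity says that a self-contained part of a program can be evaluated first. Abstraction expresses the purpose of higher-order programming, which is to write a recursion once and reuse it.

\begin{example}
Consider the following program, in Prolog-like syntax:
\[
\begin{array}{l}
\mbox{\tt reach(Y) $\leftarrow$ start(Y).}\\
\mbox{\tt reach(Y) $\leftarrow$ reach(X), open(X,Y).}\\
\mbox{\tt open(X,Y) $\leftarrow$ road(X,Y), $\nt$alarm(Y).}\\
\mbox{\tt alarm(Y) $\leftarrow$ reach(X), triggers(X,Y).}
\end{array}
\]
A programmer may delete the first two clauses and write {\tt closure(start,open)} for {\tt reach}, where
\[
\begin{array}{l}
\mbox{\tt closure(S,R)(Y) $\leftarrow$ S(Y).}\\
\mbox{\tt closure(S,R)(Y) $\leftarrow$ closure(S,R)(X), R(X,Y).}
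\end{array}
\]
Abstraction demands that this leave the meaning unchanged.
\end{example}

Such a demand needs a side condition. In the program $\mathsf p\leftarrow\nt\mathsf q$, $\mathsf q\leftarrow\nt\mathsf p$, both atoms are undefined under the well-founded semantics. Replacing $\mathsf q$ by $\mathsf{neg}\ \mathsf p$, where $\mathsf{neg}\leftarrow\lambda\mathsf R.\nt\mathsf R$, gives a body that is extensionally equal to $\mathsf p$. The new program then behaves like $\mathsf p\leftarrow\mathsf p$. We therefore abstract a part of a program only if it is defined positively or used positively.

The uniqueness proof has three steps. First, any predicate that is not Fitting-monotonic can be turned into a liar sentence that has no value at all, contrary to Support. Second, the postulates yield algebraic laws for recursion. These force unfounded sets to take the value of $\mathsf p\leftarrow\mathsf p$, and they exclude every other kind of circular justification. Third, we transfer these facts from first-order relations to higher types.

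The third step is the difficult one. Over a countably infinite universe the higher domains are uncountable and unknown, so they cannot be listed in a first-order relation. Instead we select countably many arguments that suffice to justify the answers of a fixed reference model. With their help we bound the program from below and from above by first-order recursions, and we show that the bounds meet.

\section{The Language $\mathcal{HOL}$ and its Extensional Semantics}\label{s:language}
We use the language $\mathcal{HOL}$ of~\cite{CRS18}, except that we allow several types of individuals. Fix a family of nonempty sets, called \emph{sorts}, at least one of which has two or more elements. The original language is the case of a single sort, the Herbrand universe. Predicate types $\pi$ and argument types $\rho$ are given by
\[
\pi:=o\mid\rho\to\pi,\qquad \rho:=\iota\mid\pi\qquad(\iota\text{ a sort}).
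\]
Expressions are built from variables, constants, and function symbols with a fixed interpretation on the sorts. The constructs are application, $\lambda$-abstraction, $\mathsf{true}$, $\mathsf{false}$, $\wedge$, $\vee$, $\nt$, equality $\approx$ of individuals, and $\exists_\rho$. We write $\forall$ for $\nt\exists\nt$. A quantifier $\exists_\pi$ is a \emph{predicate quantifier}. An expression or program without one is \emph{definitional}.

The truth values are $\V=\{\F,\U,\T\}$. The truth ordering is $\F<\U<\T$, and the information ordering is given by $\U\prec\F$ and $\U\prec\T$. Conjunction and disjunction are meet and join for $\le$. Negation exchanges $\F$ and $\T$ and fixes $\U$.

\begin{definition}\label{d:frame}
A \emph{frame} $\cD$ has $\cD_\iota=\iota$, $\cD_o=\V$, and a set $\cD_{\rho\to\pi}$ of functions from $\cD_\rho$ to $\cD_\pi$ for all $\rho,\pi$, subject to two conditions:
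\begin{enumerate}
\item Every expression has a value in $\cD$ under every assignment in $\cD$. Here application and $\lambda$ have their usual meaning, $\wedge$ and $\vee$ act pointwise, and $\exists_\rho$ is the $\le$-supremum over $\cD_\rho$.
\item Every two-valued relation on a finite product of sorts belongs to $\cD$.
\end{enumerate}
\end{definition}

No monotonicity is assumed. We view an element of $\cD_\pi$ as a function from argument tuples to $\V$, and we extend $\le$ and $\preceq$ pointwise. On sorts, both are equality. The \emph{Fitting frame} $\cF$ of~\cite{CRS18} takes for $\cF_{\rho\to\pi}$ all $\preceq$-monotonic, or \emph{Fitting-monotonic}, functions.

\begin{definition}
A \emph{program} over $\cD$ is a finite set of clauses $\mathsf p\leftarrow\mathsf E$ with closed bodies, one for each \emph{defined} predicate. All other constants are \emph{inputs} and come with values in $\cD$. We identify programs that differ by $\beta$-conversion or by renaming of predicates. A \emph{query} is a closed expression of type $o$ over the defined predicates and any inputs.

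A \emph{semantics} $\cS$ consists of a frame and, for every program $\sP$ over it, an assignment $\cS(\sP)$ of values in the frame to the defined predicates.
\end{definition}

Several clauses for one predicate stand for their disjunction. An input is \emph{first-order} if it is an individual or a three-valued relation on a finite product of sorts. Such a relation belongs to every frame, since it is pointwise $A\vee(\U\wedge B)$ for two-valued $A$ and $B$.

A \emph{space} is a finite product of domains $\cD_\pi$. A map between spaces is \emph{admissible} if its components, curried, belong to the frame. The bodies of $\sP$ define an admissible operator $\Psi_\sP$ on a space, the immediate consequence operator. Every admissible operator is of this form.

\begin{definition}
A set is \emph{small} if it has an injection into a finite product of sorts. A type $\pi$ is \emph{small} if $\cF_\pi$ is small.
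\end{definition}

All types are small if the sorts are finite, as they are for function-free programs. All types are also small if the sorts are an arbitrary nonempty universe $D$ and its iterated power sets $2^D,2^{2^D},\ldots$.

\section{The Three Postulates}\label{s:postulates}
An occurrence of a predicate is \emph{positive} if it is not inside the argument of an application and lies under an even number of negations. In the next definition, bars denote finite lists.

\begin{definition}
Let $\sP$ consist of the clauses
\[
\bar{\mathsf p}\leftarrow\bar{\mathsf G},\qquad
\bar{\mathsf q}\leftarrow\bar{\mathsf E}[\bar{\mathsf A}/\bar{\mathsf R}],
\]
where $\bar{\mathsf E}$ contains none of $\bar{\mathsf p}$, and the closed expressions $\bar{\mathsf A}$ contain none of $\bar{\mathsf q}$. The corresponding \emph{abstraction} $\sP'$ has a fresh predicate $\mathsf g_i$ for each $\mathsf q_i$, and the clauses
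\[
\bar{\mathsf p}\leftarrow\bar{\mathsf G}[\bar{\mathsf g}\,\bar{\mathsf A}/\bar{\mathsf q}],\qquad
\bar{\mathsf g}\leftarrow\lambda\bar{\mathsf R}.\bar{\mathsf E}[\bar{\mathsf g}\,\bar{\mathsf R}/\bar{\mathsf q}].
\]
The abstraction is \emph{safe} if one of the following holds in $\sP$:
\begin{enumerate}
\item[(a)] the list $\bar{\mathsf p}$ is empty;
\item[(b)] defined predicates occur only positively in the bodies of $\bar{\mathsf q}$;
\item[(c)] the predicates $\bar{\mathsf q}$ occur only positively in all bodies.
\end{enumerate}
\end{definition}

\begin{definition}
A semantics $\cS$ is \emph{lawful} if it satisfies the following postulates.
\begin{description}
\item[Support.] $\cS(\sP)$ is a fixpoint of $\Psi_\sP$.
\item[Modularity.] If $\sP=\sP_1\cup\sP_2$ and no predicate defined in $\sP_2$ occurs in $\sP_1$, then $\cS(\sP)$ is obtained by taking $\cS(\sP_1)$ and using its values as inputs for $\cS(\sP_2)$.
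\item[Abstraction.] If $\sP'$ is a safe abstraction of $\sP$, then $\bar{\mathsf p}$ and $\bar{\mathsf q}$ have under $\cS(\sP)$ the values that $\bar{\mathsf p}$ and $\bar{\mathsf g}\,\bar{\mathsf A}$ have under $\cS(\sP')$.
\end{description}
The \emph{default value} of $\cS$ is the value $\delta\in\V$ that it gives to $\mathsf p:o$ in the program $\mathsf p\leftarrow\mathsf p$.
\end{definition}

\section{Three Lawful Semantics}\label{s:three}
We construct one semantics for each default value. Given a poset $Z$ of \emph{atoms}, a \emph{literal} is a pair $(z,v)$ with $z\in Z$ and \emph{value} $v\in\{\T,\F\}$. Let $L(Z)$ be the complete lattice of the sets of literals that are upward closed in $z$. A set is \emph{consistent} if it gives no atom both values. A space of $\cF$, ordered by $\preceq$, is the consistent part of such a lattice. Its atoms consist of a component and an argument tuple, and they are ordered by $\preceq$ on the tuples.

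Fix $\delta\in\V$. For $x\in L(Z)$, let $x^\delta$ be the set of its \emph{$\delta$-literals}, those with value $\delta$, and let $x^\circ=x\setminus x^\delta$. For $\delta=\U$ there are no $\delta$-literals. Given a monotonic operator $F$ on $L(Z)$, put
\begin{equation}\label{e:W}
\varphi(T)=\nu U.\,F(T\cup U)^\delta,\qquad
T^*=\mu T.\,F(T\cup\varphi(T))^\circ,\qquad
W_\delta(F)=T^*\cup\varphi(T^*),
\end{equation}
where $\mu$ and $\nu$ denote least and greatest fixpoints. Then $W_\delta(F)$ is a fixpoint of $F$. For $\delta=\F$, the set $\varphi(T)$ plays the role of the greatest unfounded set of~\cite{GRS}.

A Fitting-monotonic map $G$ between spaces of $\cF$ extends to inconsistent sets by
\[
\hat G(x)=\bigcup\{G(b)\mid b\subseteq x,\ b\text{ a consistent member of }L(Z)\}.
\]

\begin{lemma}\label{l:extension}
If $G$ is a Fitting-monotonic operator on a space of $\cF$, then $W_\delta(\hat G)$ is consistent. It equals $W_\delta(F)$ for every monotonic extension $F$ of $G$ for which $W_\delta(F)$ is consistent.
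\end{lemma}

Write $Y_\delta(G)=W_\delta(\hat G)$, and let $\cS_\delta$ be the semantics on $\cF$ with $\cS_\delta(\sP)=Y_\delta(\Psi_\sP)$.

\begin{theorem}\label{t:existence}
Each $\cS_\delta$ is lawful and has default value $\delta$. Moreover, $\cS_\F(\sP)$ is the well-founded model $\mathcal M_\sP$ of~\cite{CRS18}, and $\cS_\U(\sP)$ is the Kripke-Kleene model, namely the $\preceq$-least fixpoint of $\Psi_\sP$.
\end{theorem}

Both results are proved in Appendix~\ref{a:three}. The semantics $\cS_\T$ is the dual of $\cS_\F$; for first-order programs, such a dual was studied in~\cite{Hitzler}.

\section{The Necessity of Fitting-Monotonic Functions}\label{s:monotone}
The first design decision of~\cite{CRS18} follows from Support.

\begin{theorem}\label{t:monotone}
If a semantics on $\cD$ satisfies Support, then every function in $\cD$ is Fitting-monotonic, and $\cD_\pi=\cF_\pi$ for every small type $\pi$.
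\end{theorem}

The other postulates turn recursion into an operator with good algebraic behaviour. An admissible map is \emph{positive} in an argument if it can be defined by expressions, with inputs, in which that argument occurs only positively. It is \emph{positive} if this holds for all its arguments at once.

\begin{proposition}\label{p:laws}
Let $\cS$ be lawful. On each space there is a map $Y$ from admissible operators to elements such that $\cS(\sP)=Y(\Psi_\sP)$, and such that $x\mapsto Y(g(\cdot,x))$ is admissible whenever $g$ is. For admissible maps, the following laws hold:
\begin{enumerate}
\item[\rm(L1)] $G(Y(G))=Y(G)$.
\item[\rm(L2)] If $G\preceq G'$, then $Y(G)\preceq Y(G')$.
\item[\rm(L3)] The second component of $Y\big((x,q)\mapsto(G(x,q),H(q))\big)$ is $Y(H)$.
\item[\rm(L4)] $Y(g\circ f)=g(Y(f\circ g))$, if $g$ is positive.
\item[\rm(L5)] $Y\big(x\mapsto g(x,x)\big)=Y\big(x\mapsto Y(g(\cdot,x))\big)$, if $g$ is positive in its first argument.
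\end{enumerate}
\end{proposition}

The proofs are in Appendix~\ref{a:monotone}. Note that $Y(\id_\V)$ is the default value. Laws (L4) and (L5) are restricted forms of the composition and double dagger identities of iteration theories~\cite{BE}.

\section{The Characterization of the Well-Founded Semantics}\label{s:main}
Let $\cS$ be lawful with default value $\delta$. For a small set $K$, we call the elements of $\V^K$ \emph{tables} and identify them with consistent sets of literals over $K$. The first lemma says that unfounded sets receive the default value.

\begin{lemma}\label{l:unfounded}
Let $H$ be an admissible operator on $\V^K$. If a table $y$ satisfies $y^\circ\preceq Y(H)$ and $y^\delta\preceq H(y)$, then $y\preceq Y(H)$.
\end{lemma}

The second says that no other circular justification is accepted. Let $\Lambda$ be a small set of literals. A literal $\ell\in\Lambda$ with value $v$ is \emph{on} in $q\in\V^\Lambda$ if $q(\ell)=v$.

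\begin{lemma}\label{l:circular}
Let $\to$ be a binary relation on $\Lambda$ with no infinite path that consists of $\delta$-literals. For $\ell$ with value $v$, let $H(q)(\ell)=v$ if some $\ell'$ with $\ell\to\ell'$ is on in $q$, and let $H(q)(\ell)=\U$ otherwise. Then no literal is on in $Y(H)$.
\end{lemma}

To reach higher types we use a four-valued reference model $\cB$. Let $\cB_o$ be the power set of $\{\T,\F\}$, with $\T,\F,\U$ identified with $\{\T\},\{\F\},\emptyset$. Sorts are unchanged, and $\cB_{\rho\to\pi}$ consists of all monotonic functions, ordered pointwise by inclusion. Negation exchanges $\T$ and $\F$. A disjunction, or an existential quantification over individuals, contains $\T$ if some instance does, and contains $\F$ if all instances do. Conjunction is dual.

These operations are monotonic and extend Kleene's. Hence a definitional program with first-order inputs defines a monotonic operator $F_\sP$ on a product of domains $\cB_\pi$. This product is a lattice $L(Z)$.

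\begin{proposition}\label{p:reference}
Let $\sP$ and the query $\mathsf E$ be definitional, with first-order inputs. The value of $\mathsf E$ under $\cS(\sP)$ equals its value in $\cB$ under $W_\delta(F_\sP)$.
\end{proposition}

The second of these values depends on $\cS$ only through $\delta$. This leads to our main result, which is proved in Appendix~\ref{a:main} along with the three statements above.

\begin{theorem}\label{t:main}
Let $\cS$ be a lawful semantics with default value $\delta$.
\begin{enumerate}
\item Suppose that, in a program $\sP$ and a query $\mathsf E$, every predicate quantifier has a small type, and every input is first-order or has a small type. Then $\mathsf E$ has the same value under $\cS(\sP)$ and $\cS_\delta(\sP)$. In particular this holds, over any sorts, for definitional programs and queries of any order with first-order inputs.
\item If all types are small, then $\cS=\cS_\delta$. In that case there are exactly three lawful semantics.
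\end{enumerate}
\end{theorem}

\begin{corollary}
Suppose that a lawful semantics agrees with the classical well-founded semantics on propositional normal programs, or that it always produces $\le$-minimal models. Then it answers according to $\mathcal M_\sP$ on all programs and queries covered by Theorem~\ref{t:main}.
\end{corollary}
\begin{proof}
Either assumption, applied to $\mathsf p\leftarrow\mathsf p$, gives $\delta=\F$.
\end{proof}

The characterization extends beyond logic programs. An \emph{approximation space} in the sense of~\cite[Appendix C]{CRS18} is a set $L_1\otimes L_2=\{(a,b)\in L_1\times L_2\mid a\le b\}$. Here $L_1$ and $L_2$ are complete lattices inside a common poset, with the same bottom and top. It is required that the supremum in $L_1$ of a set below $b\in L_2$ be below $b$, and that the infimum in $L_2$ of a set above $a\in L_1$ be above $a$. The order $\le$ is componentwise, and $(a,b)\preceq(a',b')$ means $a\le a'$ and $b'\le b$. The spaces of~\cite{DMT} are those with $L_1=L_2$.

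\begin{theorem}\label{t:aft}
Read ``admissible'' as $\preceq$-monotonic, and ``positive'' as also $\le$-monotonic. For each $\delta\in\V$ there is exactly one family $Y$, defined on all approximation spaces, that satisfies {\rm(L1)--(L5)} and $Y(\id_\V)=\delta$. It is the well-founded fixpoint for $\delta=\F$, and the Kripke-Kleene fixpoint for $\delta=\U$.
\end{theorem}

The proof is in Appendix~\ref{a:aft}.

\section{Related and Future Work}\label{s:related}
Brass and Dix~\cite{BD} characterize the classical well-founded semantics as the weakest one that is invariant under certain program transformations, including the unfolding of positive atoms. Case (c) of Abstraction is a higher-order relative of that unfolding. Our characterization does not select a weakest solution, since Lemma~\ref{l:circular} derives the upper bound from the postulates.

Carayol and \'Esik~\cite{CE} showed that the four-valued well-founded fixpoint satisfies the fixpoint and parameter identities and a splitting identity (see also~\cite{VGD}), but not the general pairing identity. The corresponding parts of Theorem~\ref{t:existence} are three-valued versions of their positive results. Such failures were cited in~\cite{CRS18} as a mathematical advantage of the infinite-valued approach. Theorem~\ref{t:aft} shows that the laws which survive are enough to determine the well-founded fixpoint, once the default value is fixed.

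The closest precedent for our method is Simpson's characterization of the least fixpoint operator by the unrestricted law (L4)~\cite{Simpson}. We borrow his idea of combining that law with the monotonicity of $Y$. The liar argument in Theorem~\ref{t:monotone} extends to higher types a phenomenon known for three-valued truth functions~\cite{Martinez}. Our tables adapt Plotkin's definability argument for step functions~\cite{Plotkin}.

The semantics of~\cite{CER} and~\cite{Stable} lie outside our framework. The first has infinitely many values. In the second, predicates take only two-valued arguments, and application ranges over the two-valued completions of the argument. There $\lambda\mathsf R.(\mathsf R\vee\nt\mathsf R)$ is true of an undefined atom, which cannot happen in a frame. A quantifier restricted to exact elements, as proposed in~\cite{Pollaci}, is itself a Fitting-monotonic function and can be supplied as an input.

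Two questions remain. Over a single infinite sort, we do not know whether the postulates determine the answers of programs that quantify over types that are not small. Also, our proof for definitional programs uses the predicate quantifiers of $\mathcal{HOL}$ in auxiliary definitions. We do not know whether the result holds for a semantics whose domains are closed only under definitional expressions.

\appendix

\section{Proofs of Section~\ref{s:three}}\label{a:three}
In the notation of~\eqref{e:W}, let $w=W_\delta(F)$. Define
\[
T_0=\emptyset,\qquad w_\alpha=T_\alpha\cup\varphi(T_\alpha),\qquad T_{\alpha+1}=F(w_\alpha)^\circ,
\]
with $T_\alpha$ the union of its predecessors at limit ordinals. The \emph{stages} $w_\alpha$ increase to $w$. The \emph{rank} of $\ell\in w$ is the least $\alpha$ with $\ell\in w_\alpha$. A $\delta$-literal of rank $\alpha$ has \emph{premise set} $x_\ell=w_\alpha$. Any other literal of $w$ has a rank $\alpha+1$, and its premise set is $x_\ell=w_\alpha$. In both cases $\ell\in F(x_\ell)$.

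\begin{lemma}\label{l:clash}
Let some pairs of literals with opposite values be declared to \emph{clash}. Suppose that whenever $\ell,\ell'\in w$ clash, some literal of $x_\ell$ clashes with some literal of $x_{\ell'}$. Then no two literals of $w$ clash.
\end{lemma}
\begin{proof}
Passing to the new pair increases neither rank. It decreases at least one, since $\ell$ and $\ell'$ are not both $\delta$-literals. This cannot be repeated forever.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:extension}]
Let $(z,\T)$ clash with $(z,\F)$. If $(z,\T)\in G(b)$ and $(z,\F)\in G(b')$, then $b\cup b'$ is inconsistent, because $G$ is monotonic. So a literal of $b$ clashes with one of $b'$, and Lemma~\ref{l:clash} applies to $\hat G$.

Now let $F,F'$ be two extensions for which $w=W_\delta(F)$ and $w'=W_\delta(F')$ are consistent. They agree on each stage $w_\alpha$ of $F$. If $T_\alpha\subseteq w'$, then $\varphi(T_\alpha)=F'(T_\alpha\cup\varphi(T_\alpha))^\delta$ is contained in the greatest fixpoint $(w')^\delta$. Hence $w_\alpha\subseteq w'$, and $T_{\alpha+1}\subseteq F'(w')=w'$. By induction $w\subseteq w'$, and by symmetry $w=w'$.
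\end{proof}

We use Beki\'c's lemma~\cite{Bekic}. It states that the least solution of two simultaneous monotonic equations on complete lattices is obtained by taking the least solution of one of them for its own unknown, substituting it in the other, and taking the least solution of the result. The same holds for greatest solutions.

\begin{proof}[Proof of Theorem~\ref{t:existence}]
Support, the default value, and the claim about $\cS_\U$ are immediate from~\eqref{e:W} and Lemma~\ref{l:extension}.

\emph{Modularity.} Consider an operator $(p,q)\mapsto(G(p,q),E(p,q))$, and write $p=T_p\cup U_p$ and $q=T_q\cup U_q$. Formula~\eqref{e:W} first takes the greatest solution of the inner equations $U_p=\hat G^\delta$, $U_q=\hat E^\delta$. It then takes the least solution of the outer equations $T_p=\hat G^\circ$, $T_q=\hat E^\circ$. If $G$ ignores $q$, the equations for $U_p$ and $T_p$ do not involve $q$. By Beki\'c's lemma, $p=Y_\delta(G)$ and $q=\tilde e(p)$, where $\tilde e(p)=W_\delta(\hat E(p,\cdot))$. For consistent $p$, the map $\hat E(p,\cdot)$ is the extension $\widehat{E(p,\cdot)}$, so $\tilde e(p)=Y_\delta(E(p,\cdot))$.

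\emph{Abstraction.} The operator $g\mapsto\lambda R.E(R,g\,R)$ has the extension $g\mapsto\lambda R.\hat E(R,g\,R)$. This acts separately at each $R$, so the fixpoints in~\eqref{e:W} are computed separately at each $R$. By Lemma~\ref{l:extension}, the predicates $\bar{\mathsf g}$ denote $\lambda R.Y_\delta(E(R,\cdot))$. This settles case (a).

Given Modularity, cases (b) and (c) amount to the following statement, for $Y=Y_\delta$:
\begin{equation}\label{e:bekic}
Y\big((p,q)\mapsto(G(p,q),E(p,q))\big)=(p^*,e(p^*)),
\end{equation}
where $e(p)=Y(E(p,\cdot))$ and $p^*=Y(p\mapsto G(p,e(p)))$. The assumption is that either (b) $E$ is positive, or (c) $G$ and $E$ are positive in $q$.

A map $g$ that is positive in $z$ is $\le$-monotonic in $z$, and we use nothing else about positivity. Since $z^\T\preceq z$ and $z\le z^\T$, we get $g(z,x)^\T=g(z^\T,x)^\T$. The same holds for $\F$, and both equalities pass to $\hat g$. Thus, in both cases,
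\[
\tilde e(p)^\circ=\mu T_q.\hat E(p,T_q)^\circ,\qquad \tilde e(p)^\delta=\nu U_q.\hat E(p,U_q)^\delta .
\]
Eliminating $U_q$ from the inner equations gives $U_q=\tilde e(p)^\delta$ and
\[
U_p=\psi(T_p,T_q):=\nu U.\,\hat G\big(T_p\cup U,\ T_q\cup\tilde e(T_p\cup U)^\delta\big)^\delta .
\]
The outer equation for $T_q$ becomes $T_q=\hat E(T_p\cup\psi(T_p,T_q),T_q)^\circ$. In case (b), its right side ignores $\psi$, and $\tilde e(p)^\circ$ ignores $U_p$. In case (c), $\hat G^\delta$ ignores $T_q$, and therefore so does $\psi$. Either way, eliminating $T_q$ gives
\[
T_q=\tilde e(p)^\circ,\qquad U_p=\nu U.\,\hat G\big(T_p\cup U,\tilde e(T_p\cup U)\big)^\delta .
\]
What remains is formula~\eqref{e:W} for $p\mapsto\hat G(p,\tilde e(p))$. This operator extends $p\mapsto G(p,e(p))$, and its value is consistent, being a component of the consistent solution of the whole system. Lemma~\ref{l:extension} gives~\eqref{e:bekic}.

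\emph{The well-founded model.} Let $\delta=\F$, $G=\Psi_\sP$ and $w=W_\F(\hat G)$. In terms of literals, the stable revision of~\cite[Section 6]{CRS18} sends $T\cup U$ to $T'\cup U'$. Here $T'$ is the least fixpoint of $G(\cdot\cup U)^\T$ among the sets consistent with $U$, and $U'$ is the greatest fixpoint of $G(T\cup\cdot)^\F$ among those consistent with $T$. The model $\mathcal M_\sP$ is the limit of the revisions from $\emptyset$.

If $T\cup U\subseteq w$, then $U'\subseteq\varphi(T)\subseteq w$, and the iteration that produces $T'$ stays inside $w$. Hence $\mathcal M_\sP\subseteq w$. Conversely, let $\mathcal M_\sP=T\cup U$. The set $\varphi(T)\subseteq w$ is consistent with $T$, so $\varphi(T)\subseteq U$. Then $\hat G(T\cup\varphi(T))^\T\subseteq G(\mathcal M_\sP)^\T=T$. So $T^*\subseteq T$, and $w\subseteq\mathcal M_\sP$.
\end{proof}

\section{Proofs of Section~\ref{s:monotone}}\label{a:monotone}
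\begin{proof}[Proof of Theorem~\ref{t:monotone}, first claim]
Suppose that some function in $\cD$ is not Fitting-monotonic. By fixing its other arguments, and negating if necessary, we obtain $h\in\cD_{\pi\to o}$ and $x\preceq y$ with $h(x)=\T$ and $h(y)\ne\T$. For $b\in\V$, put
\[
z_b=\lambda\bar R.\,(x\bar R\wedge y\bar R)\vee(b\wedge y\bar R)\vee(\nt b\wedge x\bar R).
\]
Then $z_\U=x$ and $z_\T=y$. The admissible operator $b\mapsto\nt b\vee h(z_b)$ sends $\F$ and $\U$ to $\T$, and it sends $\T$ to $h(y)\neq\T$. It has no fixpoint, contrary to Support.
\end{proof}

\paragraph{Conventions on small sets.}
Finite sets are small. So are finite products and disjoint unions of small sets, and the set of finite subsets of a small set. We regard a small set $K$ as a subset of a product of sorts, and a table as a relation that is $\U$ outside $K$. Maps on tables ignore the entries outside $K$. In this way $\V^K$ is treated as a space.

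Every relation between members of small sets is a first-order input. Using relativized quantifiers over individuals, an expression can therefore distinguish cases on indices. It can also form conjunctions and disjunctions over small sets, even sets that depend on other indices. None of these devices affects positivity.

Two tables \emph{conflict} if one is $\T$ and the other $\F$ at some index. Otherwise they have a common $\preceq$-upper bound. For tables $x,y$, put
\[
m_y(x)=\bigwedge_{y(k)=\T}x(k)\ \wedge\bigwedge_{y(k)=\F}\nt x(k).
\]
This is $\T$ iff $y\preceq x$, and $\F$ iff $x$ and $y$ conflict. Individuals conflict if they are different, and for them $m_y(x)$ is $x\approx y$.

\begin{definition}
Consider a set of predicate types that contains the predicate argument types of its members. A \emph{basis} gives each $\pi=\rho_1\to\cdots\to\rho_n\to o$ in the set a small poset $K_\pi$, and gives each $k\in K_\pi$ components $k_1,\ldots,k_n$. If $\rho_i$ is a sort, $k_i$ is one of its elements. Otherwise $k_i$ is a table on $K_{\rho_i}$ that is monotonic with respect to $\preceq$. We require that if $k,l$ have no common upper bound, then $k_i$ and $l_i$ conflict for some $i$.
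\end{definition}

\begin{lemma}\label{l:tables}
Fix a basis and a frame of Fitting-monotonic functions. For each type of the basis there are an admissible $s:\cD_\pi\to\V^{K_\pi}$ and a positive $r:\V^{K_\pi}\to\cD_\pi$ with the following properties, where $r$ and $s$ are the identity on sorts.
\begin{enumerate}
\item $s(y)(k)=y(j(k))$, where $j(k)=(r(k_1),\ldots,r(k_n))$.
\item For $v\neq\U$, $r(g)(\bar b)=v$ iff there is $k$ such that $k_i\preceq s(b_i)$ for all $i$, and $g(l)=v$ for all $l\ge k$.
\item $r(s(y))\preceq y$ for all $y$, and $g\preceq s(r(g))$ for all monotonic $g$.
\end{enumerate}
Both maps are given by definitional expressions, with first-order inputs, that do not depend on the frame.
\end{lemma}
\begin{proof}
We use induction on $\pi$. Define $s$ by (1). Let $e_k(\bar b)=\bigwedge_i m_{k_i}(s(b_i))$, and put
\[
r(g)(\bar b)=\bigvee_k\Big(e_k(\bar b)\wedge\bigwedge_{l\ge k}g(l)\Big)\ \vee\ \Big(\U\wedge\bigwedge_k\big(\nt e_k(\bar b)\vee\bigvee_{l\ge k}g(l)\big)\Big).
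\]
Statement (2) is clear for $v=\T$. The second disjunct is $\F$ iff some $k$ has $e_k(\bar b)=\T$ and $g=\F$ on all $l\ge k$. In that case the first disjunct is $\F$ too. Indeed, any $k'$ either has a common upper bound with $k$, at which $g$ is $\F$, or conflicts with $k$ in a component, so that $e_{k'}(\bar b)=\F$. This proves (2).

Suppose that $r(s(y))(\bar b)=v\ne\U$, with witness $k$. Then $r(k_i)\preceq r(s(b_i))\preceq b_i$, so $v=y(j(k))\preceq y(\bar b)$. Suppose next that $g$ is monotonic and $g(k)=v\neq\U$. Since $k_i\preceq s(r(k_i))$, the index $k$ witnesses $r(g)(j(k))=v$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:monotone}, second claim]
The predicate argument types of a small type are small. To see this, map $c\in\cF_{\rho_i}$ to the function that is $\T$ when its $i$th argument is $\succeq c$, and $\U$ otherwise. This map is injective.

We obtain a basis on the small types by letting $K_\pi$ be the poset of argument tuples in $\cF$. The monotonic tables on $K_\pi$ are then exactly the elements of $\cF_\pi$. Assume inductively that $\cD$ and $\cF$ agree at the argument types, and that $r$ and $s$ are the identity there. Lemma~\ref{l:tables} gives $s(y)=y$, and $r(g)=g$ for monotonic $g$. Thus $\cF_\pi\subseteq\cD_\pi$. The first claim gives the other inclusion.
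\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:laws}]
For a space with $n$ components, let $Y$ be the meaning of the program
\[
\mathsf g_i\leftarrow\lambda\bar{\mathsf R}.\,\mathsf R_i\,(\mathsf g_1\bar{\mathsf R})\cdots(\mathsf g_n\bar{\mathsf R})\qquad(1\le i\le n).
\]
Up to $\beta$-conversion, every program on this space has the form $\mathsf q_i\leftarrow\mathsf A_i\,\mathsf q_1\cdots\mathsf q_n$, where $\mathsf A_i$ denotes the $i$th component of $\Psi_\sP$. Case (a) of Abstraction gives $\cS(\sP)=Y(\Psi_\sP)$. The components of $Y$ belong to the frame. This gives the admissibility claim and, by Theorem~\ref{t:monotone}, law (L2). Laws (L1) and (L3) follow from Support and Modularity.

Next we derive~\eqref{e:bekic} for $Y$, under either of its assumptions. Apply Abstraction with $\bar{\mathsf A}=\bar{\mathsf p}$. By Modularity, the predicates $\bar{\mathsf g}$ can be evaluated first. Case (a), with arbitrary inputs as arguments, shows that they denote $e$. The remaining clauses then have the operator $p\mapsto G(p,e(p))$.

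For (L4), consider the system $p=g(q)$, $q=f(p)$. Eliminating $q$ by case (c) shows that the value of $p$ is $Y(g\circ f)$. Eliminating $p$ by case (b) shows that it is $g(Y(f\circ g))$.

For (L5), consider the system $x=z$, $z=g(z,x)$. Eliminating $x$ by case (b) shows that the value of $x$ is the left side of (L5). Eliminating $z$ by case (c) shows that it is the right side.
\end{proof}

\section{Proofs of Section~\ref{s:main}}\label{a:main}
This appendix uses the postulates only through Theorem~\ref{t:monotone} and Proposition~\ref{p:laws}.

\subsection{Recursion on tables}
\begin{proof}[Proof of Lemma~\ref{l:unfounded}]
The case $\delta=\U$ is trivial and the other two are dual, so let $\delta=\F$. We first show that
\begin{equation}\label{e:absorb}
Y(z\mapsto c\wedge z)=\F\qquad\text{for every }c\in\V.
\end{equation}
Since $x\vee(c\wedge x)=x$, laws (L5) and (L1) show that $\F=Y(\id_\V)$ is a fixpoint of $x\mapsto Y(z\mapsto x\vee(c\wedge z))$. This is~\eqref{e:absorb}.

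Let $U=\{k\mid y(k)=\F\}$ and $\sigma(z)=\bigvee_{k\in U}z(k)$. For $k\in U$ we have $H(y)(k)=\F$. By monotonicity, $H(x)(k)=\F$ if $y\preceq x$, and $H(x)(k)\ne\T$ if $x$ and $y$ do not conflict. Hence
\[
H(x)(k)\le\nt m_y(x)=\nt m_{y^\circ}(x)\vee\sigma(x).
\]
Define $g(z,x)(k)=H(x)(k)\wedge(\nt m_{y^\circ}(x)\vee\sigma(z))$ for $k\in U$, and $g(z,x)(k)=H(x)(k)$ otherwise. Then $g$ is positive in $z$, and $g(x,x)=H(x)$. By (L5) and (L1), the table $a=Y(H)$ satisfies $a=Y(g(\cdot,a))$.

Since $H(a)=a$ and $y^\circ\preceq a$, we have $g(\cdot,a)=\kappa\circ\sigma$. Here $\kappa(b)(k)$ is $a(k)\wedge b$ on $U$ and $a(k)$ elsewhere. The map $\kappa$ is positive, and $\sigma(\kappa(b))=\sigma(a)\wedge b$. By (L4) and~\eqref{e:absorb}, $a=\kappa(Y(\sigma\circ\kappa))=\kappa(\F)$. So $a$ is $\F$ on $U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:circular}]
Let $\Lambda_v$ be the set of literals in $\Lambda$ with value $v$. Define $\sigma=(\sigma_\T,\sigma_\F):\V^\Lambda\to\V^2$ and the positive map $\kappa:\V^2\to\V^\Lambda$ by
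\[
\sigma_\T(q)=\U\vee\bigvee_{\ell\in\Lambda_\T}q(\ell),\qquad
\sigma_\F(q)=\U\wedge\bigwedge_{\ell\in\Lambda_\F}q(\ell),\qquad
\kappa(a,b)(\ell)=\begin{cases}\U\vee a&\text{if }\ell\in\Lambda_\T,\\ \U\wedge b&\text{if }\ell\in\Lambda_\F.\end{cases}
\]
Thus $\sigma_v(q)$ is $v$ if some member of $\Lambda_v$ is on in $q$, and $\U$ otherwise. Also $\sigma\circ\kappa\preceq\id$. Put
\[
g(z,x)(\ell)=\begin{cases}
\U\vee\nt\sigma_\F(x)\vee\bigvee\{z(\ell')\mid\ell\to\ell'\in\Lambda_\T\}&\text{if }\ell\in\Lambda_\T,\\
\U\wedge\nt\sigma_\T(x)\wedge\bigwedge\{z(\ell')\mid\ell\to\ell'\in\Lambda_\F\}&\text{if }\ell\in\Lambda_\F,
\end{cases}
\]
and $e(x)=Y(g(\cdot,x))$. Then $H(x)\preceq g(x,x)$, so $Y(H)\preceq Y(e)$ by (L2) and (L5).

We claim that $\sigma_{\nt v}(x)=\U$ implies $\sigma_v(e(x))=\U$. Suppose first that $v=\delta$. By (L1), a member of $\Lambda_v$ that is on in $e(x)$ has a successor in $\Lambda_v$ that is also on. This would give an infinite path of $\delta$-literals. Suppose next that $v\ne\delta$, and let $\kappa_\T=\kappa(\cdot,\F)$ and $\kappa_\F=\kappa(\T,\cdot)$. Then $g(\cdot,x)\preceq\kappa_v\circ\sigma_v$ and $\sigma_v\circ\kappa_v\preceq\id_\V$. By (L2) and (L4),
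\[
e(x)\preceq\kappa_v(Y(\sigma_v\circ\kappa_v))\preceq\kappa_v(\delta),
\]
and no member of $\Lambda_v$ is on in $\kappa_v(\delta)$. This proves the claim.

Let $\varepsilon(a,b)=(\nt b,\nt a)$. The claim says that $e\preceq\kappa\circ\varepsilon\circ\sigma$. Therefore
\[
Y(e)\preceq\kappa(Y(\varepsilon\circ\sigma\circ\kappa))\preceq\kappa(Y(\varepsilon)).
\]
The exchange of the two coordinates is positive and commutes with $\varepsilon$. By (L4) it fixes $Y(\varepsilon)$. So $Y(\varepsilon)=(a,a)$ with $a=\nt a$, that is, $a=\U$. No literal is on in $\kappa(\U,\U)$.
\end{proof}

\subsection{Small parts of the reference model}
Fix $\sP$ and $\mathsf E$ as in Proposition~\ref{p:reference}. Write $G=\Psi_\sP$ for the operator in the frame $\cD$ of $\cS$, $F=F_\sP$ for the operator in $\cB$, and $w=W_\delta(F)$. Call an expression \emph{local} if it is definitional and uses only variables and the finitely many sorts, function symbols and inputs of $\sP$ and $\mathsf E$. We treat the defined predicates as variables.

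For a set $X$ of elements of the domain of $F$, the \emph{hull} $N$ of $X$ consists of the values in $\cB$ of local expressions whose free variables are assigned individuals or components of members of $X$. A hull is closed under the evaluation of local expressions. We say that a tuple is in $N$ if its components are. An \emph{$N$-literal} is a literal whose arguments are in $N$.

\begin{lemma}\label{l:hull}
Suppose that some literals have each been assigned an element of the domain of $F$. There is a hull $N$, generated by $w$ and some of these elements, that contains the element assigned to each of its $N$-literals and is small at every type.
\end{lemma}
\begin{proof}
Start with $X=\{w\}$, add the elements assigned to the literals over the hull of $X$, and repeat $\omega$ times. If the sorts involved are finite, each type of the hull is finite. Otherwise the cardinality of the hull never exceeds that of the largest of these sorts, since there are only countably many local expressions.
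\end{proof}

A relation at type $o$ extends to a \emph{logical relation}. On sorts this is equality, and two predicates are related if they have related values at all related argument tuples. We use three logical relations:
\begin{itemize}
\item $\sqsubseteq$, between $N$ and $\cD$, which is $\subseteq$ at type $o$;
\item $\sqsupseteq$, between $N$ and $\cD$, which is $\supseteq$ at type $o$;
\item \emph{compatibility}, between $N$ and $N$, which holds at type $o$ unless one side contains $\T$ and the other contains $\F$.
\end{itemize}
The connectives and the quantifiers over individuals preserve each of the three, and first-order inputs are related to themselves. By the usual induction on expressions, \emph{a local expression has related values under related assignments}. In particular, $x\sqsubseteq y$ implies $F(x)\sqsubseteq G(y)$, and similarly for the other two relations.

\subsection{The lower bound}
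\begin{lemma}\label{l:lower}
There is a hull containing $w$ for which $w\sqsubseteq Y(G)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:hull} to the premise sets $x_\ell$ of the literals of $w$, defined in Appendix~\ref{a:three}.

\emph{Step 1: every element of $N$ is compatible with itself.} Let two $N$-literals clash if they concern the same predicate and have compatible arguments and opposite values. If $\ell,\ell'\in w$ clash, then $F(x_\ell)$ and $F(x_{\ell'})$ are incompatible. Hence so are $x_\ell$ and $x_{\ell'}$, which means that they contain clashing literals. By Lemma~\ref{l:clash}, no two literals of $w$ clash. All generators of $N$ are subsets of $w$, so each is compatible with itself. The same follows for all of $N$.

\emph{Step 2: a basis.} Let $K_\pi$ consist of the nonempty finite sets of pairwise compatible argument tuples in $N$, ordered by inclusion. The \emph{table of} $x\in N$ is
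\[
[x](k)=\bigcup_{\bar c\in k}x(\bar c).
\]
It is monotonic, and by Step 1 its values lie in $\V$. Let $k_i$ be the union of the tables $[c_i]$ for $\bar c\in k$, which do not conflict. If position $i$ holds individuals, let $k_i$ be their common value. For an individual $c$ we also write $[c]=c$.

This is a basis. If $k\cup l\notin K_\pi$, then some $\bar c\in k$ and $\bar c'\in l$ have incompatible components $c_i,c'_i$. These are either different individuals, or they take opposite values at compatible tuples $\bar d,\bar d'$. In the second case $k_i$ and $l_i$ conflict at $\{\bar d,\bar d'\}$.

\emph{Step 3: tables describe $\sqsubseteq$.} Take $r,s,j$ from Lemma~\ref{l:tables}. We show by induction on types that
\begin{equation}\label{e:table}
x\sqsubseteq y\iff[x]\preceq s(y).
\end{equation}
If $\bar c\in k$, then $[c_i]\preceq k_i\preceq s(r(k_i))$, so $\bar c\sqsubseteq j(k)$. This proves the forward direction. Conversely, assume that $[x]\preceq s(y)$ and $\bar c\sqsubseteq\bar b$. Then $r([c_i])\preceq r(s(b_i))\preceq b_i$. Hence $x(\bar c)=[x](\{\bar c\})\preceq y(j(\{\bar c\}))\preceq y(\bar b)$.

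\emph{Step 4: induction on stages.} Extend tables, $r$ and $s$ componentwise to the defined predicates. By Step 1, the formula for $[x]$ also makes sense for every $x\subseteq w$. Let $H=s\circ G\circ r$. For $x$ in $N$, \eqref{e:table} gives $x\sqsubseteq r([x])$, hence $F(x)\sqsubseteq G(r([x]))$, and so
\begin{equation}\label{e:simulate}
[F(x)]\preceq H([x]).
\end{equation}

We prove $[w_\alpha]\preceq Y(H)$ by induction on $\alpha$. Each $N$-literal of $T_\alpha$ lies in $F(w_\gamma)$ for some $\gamma<\alpha$ with $w_\gamma$ in $N$. By~\eqref{e:simulate}, $[F(w_\gamma)]\preceq H(Y(H))=Y(H)$. Hence $[w_\alpha]^\circ\preceq Y(H)$. If all $N$-literals of $w_\alpha$ with value $\delta$ have rank below $\alpha$, the induction hypothesis finishes the step. Otherwise $w_\alpha$ is in $N$, and $[w_\alpha]^\delta\preceq[F(w_\alpha)]\preceq H([w_\alpha])$. Then Lemma~\ref{l:unfounded} finishes the step.

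Finally, $r\circ s\preceq\id$ and $r$ is positive. By (L2) and (L4),
\[
Y(G)\succeq Y(r\circ s\circ G)=r(Y(H))\succeq r([w]).
\]
So $[w]\preceq s(Y(G))$, and~\eqref{e:table} gives $w\sqsubseteq Y(G)$.
\end{proof}

\subsection{The upper bound}
For the upper bound we cannot replace a predicate by a table, because that would lose information. Instead we attach a table that records which literals the predicate asserts.

Let $N$ be a hull that is small at every type, and let $\Lambda_\pi$ be the set of $N$-literals of type $\pi$. An element $y\in\cD_\pi$ \emph{exhibits} $(\bar c,v)\in\Lambda_\pi$ if $y(\bar b)=v$ for some $\bar b$ with $\bar c\sqsupseteq\bar b$. Thus $x\sqsupseteq y$ iff $y$ exhibits only literals of $x$.

\begin{lemma}\label{l:record}
There are a positive map $h:\cD_\pi\to\V^{\Lambda_\pi}$ and an admissible map $d:\cD_\pi\times\V^{\Lambda_\pi}\to\cD_\pi$ such that:
\begin{enumerate}
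\item $h(y)(\bar c,v)$ is $v$ if $y$ exhibits $(\bar c,v)$, and $\U$ otherwise;
\item for $v\ne\U$, $d(y,q)(\bar b)=v$ iff $y(\bar b)=v$ and every $(\bar c,v)$ with $\bar c\sqsupseteq\bar b$ is on in $q$.
\end{enumerate}
Consequently $d(y,q)$ exhibits only literals that are on in $q$, and $d(y,q)=y$ if all literals exhibited by $y$ are on in $q$.
\end{lemma}
\begin{proof}
We use induction on $\pi$. Let $c\in N$ have one of the argument types of $\pi$. We need two maps, uniformly in $c$. The first is a test $n_c(b)$ that is $\U$ if $c\sqsupseteq b$, and $\T$ otherwise. The second is a map $d_c$ whose range is exactly $\{b\mid c\sqsupseteq b\}$.

For individuals, take $n_c(b)=\U\vee\nt(b\approx c)$ and $d_c(b)=c$. For predicates, the induction hypothesis provides
\[
n_c(b)=\U\vee\bigvee_{(\bar e,\T)\notin c}h(b)(\bar e,\T)\vee\bigvee_{(\bar e,\F)\notin c}\nt h(b)(\bar e,\F),\qquad d_c(b)=d(b,q_c).
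\]
Here $\bar e$ ranges over tuples in $N$, and $q_c$ is a table in which exactly the $N$-literals of $c$ are on. For tuples, let $n_{\bar c}(\bar b)=\U\vee\bigvee_i n_{c_i}(b_i)$, and apply $d_{\bar c}$ componentwise. Now put
\[
h(y)(\bar c,\T)=\U\vee\exists\bar b\;y(d_{\bar c}(\bar b)),\qquad
h(y)(\bar c,\F)=\U\wedge\forall\bar b\;y(d_{\bar c}(\bar b)).
\]
This is positive in $y$ and satisfies (1). Put also
\[
d(y,q)(\bar b)=\Big(y(\bar b)\wedge\bigwedge_{\bar c}\big(n_{\bar c}(\bar b)\vee q(\bar c,\T)\big)\Big)\ \vee\ \bigvee_{\bar c}\big(\nt n_{\bar c}(\bar b)\wedge q(\bar c,\F)\big).
\]
The conjunction over $\bar c$ is $\T$ if all $(\bar c,\T)$ with $\bar c\sqsupseteq\bar b$ are on, and $\U$ otherwise. The disjunction over $\bar c$ is $\F$ if all $(\bar c,\F)$ with $\bar c\sqsupseteq\bar b$ are on, and $\U$ otherwise. This gives (2).
\end{proof}

\begin{lemma}\label{l:upper}
There is a hull containing $w$ for which $w\sqsupseteq Y(G)$.
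\end{lemma}
\begin{proof}
To each literal $\ell\notin w$ we assign a set $x^\ell\supseteq w$ with $\ell\notin F(x^\ell)$. If $\ell$ is not a $\delta$-literal, take $x^\ell=w$. For the others, let $U_0$ be the set of all $\delta$-literals, let $U_{\beta+1}=F(T^*\cup U_\beta)^\delta$, and take intersections at limits. These sets decrease to $w^\delta$. So a $\delta$-literal $\ell\notin w$ lies in $U_\beta\setminus U_{\beta+1}$ for a unique $\beta$, its \emph{level}. We take $x^\ell=T^*\cup U_\beta$.

Apply Lemma~\ref{l:hull} to this assignment. Let $\Lambda$ be the set of $N$-literals outside $w$, and let $\ell\to\ell'$ iff $\ell'\notin x^\ell$. An arrow between $\delta$-literals decreases the level. So Lemma~\ref{l:circular} applies; let $H$ be its operator.

Apply Lemma~\ref{l:record} componentwise. Let $h_0(y)$ be the restriction of $h(y)$ to $\Lambda$. For $q\in\V^\Lambda$, let $d_0(y,q)=d(y,q')$, where $q'$ extends $q$ with all $N$-literals of $w$ on. Then $d_0(y,h_0(y))=y$. Put $G_0=G\circ d_0$. We claim that
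\begin{equation}\label{e:bound}
h_0(G_0(y,q))\preceq H(q)\qquad\text{for all }y,q.
\end{equation}
Suppose that $G_0(y,q)$ exhibits $\ell\in\Lambda$. Since $\ell\notin F(x^\ell)$, the relation $F(x^\ell)\sqsupseteq G(d_0(y,q))$ fails. Hence $x^\ell\sqsupseteq d_0(y,q)$ fails too, and $d_0(y,q)$ exhibits some $\ell'\notin x^\ell$. This $\ell'$ lies in $\Lambda$, is on in $q$, and satisfies $\ell\to\ell'$. That proves~\eqref{e:bound}.

The map $y\mapsto(y,h_0(y))$ is positive, and following it by $G_0$ gives $G$. By (L4), then (L2) and~\eqref{e:bound},
\begin{align*}
\big(Y(G),h_0(Y(G))\big)&=Y\big((y,q)\mapsto(G_0(y,q),h_0(G_0(y,q)))\big)\\
&\preceq Y\big((y,q)\mapsto(G_0(y,q),H(q))\big).
\end{align*}
By (L3), $h_0(Y(G))\preceq Y(H)$. No literal is on in $Y(H)$, so $Y(G)$ exhibits only literals of $w$.
\end{proof}

\subsection{Completion of the proof}
\begin{proof}[Proof of Proposition~\ref{p:reference}]
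The query is a local expression of type $o$. By Lemma~\ref{l:lower}, its value under $w$ is contained in its value under $Y(G)=\cS(\sP)$. Lemma~\ref{l:upper} gives the reverse inclusion. Neither inclusion refers to the hull that was used to prove it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For a small type $\pi$, the proof of Theorem~\ref{t:monotone} provides a definitional expression $r$, with first-order inputs, that turns the table of any $c\in\cF_\pi$ into $c$. It does so both in $\cD$ and in $\cF$. Replace each input $c$ of small type by $r$ applied to its table. Replace each $\exists_\pi\mathsf R\,\mathsf E'$ by $\bigvee_{c\in\cF_\pi}(\lambda\mathsf R.\mathsf E')(r(c))$, which is a quantification over individuals.

These replacements change neither $\Psi_\sP$ nor the value of the query, in either frame. The results are definitional and have first-order inputs. Proposition~\ref{p:reference} applies to $\cS$ and, by Theorem~\ref{t:existence}, to $\cS_\delta$. This proves the first part.

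If all types are small, then $\cD=\cF$ by Theorem~\ref{t:monotone}. The first part covers every program and every query $\mathsf p\,\bar c$ whose arguments are inputs. Hence $\cS=\cS_\delta$.
\end{proof}

\section{The Extension to Consistent Approximation Fixpoint Theory}\label{a:aft}
\begin{proof}[Proof of Theorem~\ref{t:aft}]
Given an approximation space, let $K=L_1\cup L_2$. Let $s(a,b)\in\V^K$ be $\T$ at the elements below $a$, $\U$ at the other elements below $b$, and $\F$ elsewhere. Define
\[
r(g)=\Big(\textstyle\bigvee_{L_1}\{c\in L_1\mid g(c)=\T\},\ \bigwedge_{L_2}\{b\in L_2\mid c\le b\text{ whenever }g(c)\ne\F\}\Big).
\]
The two conditions on suprema and infima show that $r(g)\in L_1\otimes L_2$. Both maps act separately and monotonically on lower and upper bounds, so they are positive, and $r\circ s=\id$. Thus (L4) forces
\begin{equation}\label{e:retract}
Y(G)=r(Y(s\circ G\circ r)).
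\end{equation}

\emph{Uniqueness.} Take $K$ and its iterated power sets as sorts, so that all types are small. Every space of $\cF$ is isomorphic to an approximation space~\cite[Section 5 and Appendix C]{CRS18}, and $Y$ respects isomorphisms by (L4). So $\sP\mapsto Y(\Psi_\sP)$ is a semantics on $\cF$ that satisfies the conclusions of Theorem~\ref{t:monotone} and Proposition~\ref{p:laws}. Appendix~\ref{a:main} then shows that $Y=Y_\delta$ on $\V^K$. By~\eqref{e:retract}, this determines $Y$ everywhere.

\emph{Existence.} Our proof of~\eqref{e:bekic} for $Y_\delta$ used only $\le$-monotonicity. Hence $Y_\delta$ satisfies (L1)--(L5) on the spaces $\V^K$ in the present reading. Define $Y(G)=r(Y_\delta(sGr))$, writing composition as juxtaposition. Laws (L1) and (L2) are immediate. If $g$ is positive and its domain has the retraction $(r',s')$, then
\[
r\,Y_\delta(sgfr)=r\,Y_\delta\big((sgr')(s'fr)\big)=g\,r'\,Y_\delta(s'fgr').
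\]
This is (L4). For $g=\id$, it shows that any positive retraction gives the same $Y$. Using the product of two retractions, we obtain (L3). Finally, $Y_\delta(sGr)$ is a fixpoint, so it lies in the range of $s$ and equals $s(Y(G))$. Hence (L5) for $g$ follows from (L5) for $(z,x)\mapsto s(g(r(z),r(x)))$.

\emph{Identification.} The fixpoints of $sGr$ are the images under $s$ of those of $G$, and $s$ is an order embedding. So for $\delta=\U$ we obtain the $\preceq$-least fixpoint.

The well-founded fixpoint is the $\preceq$-least \emph{stable} fixpoint~\cite[Appendix C]{CRS18}. A fixpoint $(a,b)$ is stable if $a$ is the least fixpoint of $G(\cdot,b)_1$ below $b$, and $b$ is the least fixpoint of $G(a,\cdot)_2$ above $a$. Since $r$ and $s$ act on each bound separately, $s$ carries the fixpoints of these two maps onto the fixpoints of the corresponding maps for $sGr$ at $s(a,b)$, preserving their order. Stable fixpoints therefore correspond. On $\V^K$, $Y_\F$ is the well-founded fixpoint by Theorem~\ref{t:existence}, and so $Y$ is the well-founded fixpoint on every approximation space.
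\end{proof}

\end{document}
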